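# Tight Worst-Case Bounds for Finding the Dominant Path From DTFT Beam Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A channel with $L$ paths at a uniform linear array (ULA) with $N$ antennas can be recovered from $O(L)$ noiseless Discrete-Time Fourier Transform (DTFT) beam measurements. We ask whether fewer beams suffice when only one path matters. The other paths have total amplitude at most $\epsilon$ times that of the dominant path, where $\epsilon$ is below an absolute constant. A deterministic sweep must locate the dominant path of every such channel. We determine the number of noiseless beams required, up to absolute constants, for every $L$ and every number of adaptive rounds. For accuracy of half a DFT bin and a fixed number $R$ of rounds, it is of order
$$\min\{L,\ 1+\sqrt{\epsilon}\,N^{1/(2-2^{1-R})}\}.$$
Thus a nonadaptive sweep must pay for every weak path until $L$ reaches $\sqrt\epsilon N$. Adaptivity lowers this threshold toward $\sqrt{\epsilon N}$, but no further. For fixed $\epsilon$, adversarial measurement errors of polynomially small size raise it again to at least order $N/\log^2N$. The lower bounds rest on inequalities for linear combinations of arbitrarily placed Dirichlet kernels.

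**Index Terms:** Angle of arrival estimation, beam alignment, DTFT beams, model mismatch, adaptive sensing, Bernstein inequalities.

## I. INTRODUCTION

Millimeter wave receivers often observe a large array through a few RF chains. To find a receive direction, they sweep DTFT beams, which apply a linear phase progression across the antennas. Each beam takes training time, so the number of beams should be governed by the channel and not by the array size.

Kapetanović [1] showed that this is possible for exactly sparse channels. The beam response is a rational function with few nonzero coefficients. Consequently, if $N\ge2L$, then $3L$ arbitrary DTFT beams, or $2L$ DFT beams, recover $L$ paths with probability one in the absence of noise. Here $L$ counts all paths, however weak. In one simulation, [1] runs the estimator with two paths on a six-path channel and treats the remaining four as noise. This suggests an improvement of the theory: can the total number of paths be replaced by the number of significant paths?

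We show that, in the worst case, it cannot, even with one significant path. Let $K^*$ be the least number of noiseless beams with which a deterministic sweep of $R$ rounds always locates the dominant path to within $\delta$ radians of spatial frequency. Let the weak paths have total relative amplitude at most $\epsilon$. For $N\ge16$, $\pi/N\le\delta\le1$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant, we prove
$$K^*\asymp\min\{L,\Gamma_R\},\qquad \Gamma_R=\min_{1\le r\le R}\Big(r+\sqrt{\epsilon NQ_r}\Big),\qquad Q_r=\delta^{-1/(2^r-1)}.\tag{1}$$
The implied constants are absolute, and $R=\infty$ is allowed. For $\delta=\pi/N$ and $\epsilon N\ge1$, this gives the following thresholds.

| Rounds | 1 | 2 | 3 | unlimited |
|---|---|---|---|---|
| Order of $\Gamma_R$ | $\sqrt\epsilon\,N$ | $\sqrt\epsilon\,N^{2/3}$ | $\sqrt\epsilon\,N^{4/7}$ | $\sqrt{\epsilon N}+\log\log N$ |

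Below the threshold, finding one path costs as much, in order, as recovering the whole channel. In the lower bound the weak paths depend on the beams. It therefore does not cover randomized sweeps that may fail with small probability on each channel.

Several works treat related measurement counts. Zhang et al. [2] study the number of RF chains needed for nonsingular Fisher information, and Rasooli [3] studies identification of one tone from general linear sketches. These counts concern a known number of components. Compressed sensing tolerates a tail of small $\ell_1$ norm with logarithmically many suitably chosen measurements per significant component [4]. Adaptivity can reduce the logarithm to a double logarithm for randomized general measurements [5], but helps much less for Fourier samples [6]. None of these results imposes the DTFT beam constraint. We know of no earlier polynomial lower bound in $N$ for the noiseless problem above. The exponent $1/(2-2^{1-R})$ also occurs in batched bandits [7], through a similar recursion.

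The closest analytic work is of two kinds. Kós and Erdélyi proved that an exponential sum with $K$ real frequencies satisfies $|f(0)|\le CK^2\|f\|_{L^1[0,1]}$; sharpness follows by letting the frequencies coalesce [8]. Our construction uses that coalescence. The Levin–Rusak inequality bounds the derivative of a rational function with poles off the unit circle. We adapt its proof by integral representation, as presented by Baranov and Zarouf [9]. In our setting the poles lie on the circle, may cluster at any scale, and only an oscillating combination of two rational functions is known to be bounded.

Section II gives the model, and Section III translates it into a question about beam patterns. Section IV proves the main inequality. Section V derives the lower bounds, Section VI gives a matching sweep, and Section VII concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

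We identify a normalized angle $\theta$ with the point $e^{i\pi\theta}$ of the unit circle $\mathbb T$. Arc distance is denoted by $d$, and normalized arc measure by $dm$. The set of $N$th roots of unity is $\Lambda$. Throughout, $N\ge16$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\|\cdot\|$ is the maximum modulus on $\mathbb T$.

A channel with directions $\zeta_j\in\mathbb T$ and gains $c_j\in\mathbb C$ produces the antenna signals
$$y_n=\sum_{j=0}^{L-1}c_j\bar\zeta_j^{\,n},\qquad 0\le n<N.$$
The DTFT beam at $z\in\mathbb T$ measures $s(z)=\sum_{n<N}y_nz^n$. Up to normalization, this is the noiseless model of [1]. Let $\mathcal C(L,\epsilon)$ be the class of channels with
$$c_0\ne0,\qquad \sum_{j\ge1}|c_j|\le\epsilon|c_0|.$$
Weak gains may be zero. We call $\zeta_0$ the *dominant direction*, and a sum of absolute gains a *mass*. Unless stated otherwise, $0<\epsilon\le1/2$ and $\pi/N\le\delta\le1$.

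### B. Problem Formulation

A *sweep* is a deterministic procedure with at most $R$ rounds. In each round it selects beams using the earlier measurements. It uses at most $K$ beams in total and outputs $\hat\zeta$. It has *accuracy* $\delta$ if $d(\hat\zeta,\zeta_0)\le\delta$ for every channel in $\mathcal C(L,\epsilon)$. Its computation is unrestricted. The least possible $K$ is $K^*$.

Accuracy of order $1/N$ is what beam alignment requires. A beam within $\pi/N$ of a path obtains at least $4/\pi^2$ of that path's peak power gain. A beam at distance $\delta$ obtains at most the fraction $(\pi/(N\delta))^2$.

We ask three questions:

1. Can a sweep ignore the weak paths?
2. How much does each adaptive round help?
3. Does that benefit survive finite measurement precision?

A direction is *feasible* for a list of measurements if it is the dominant direction of a channel in $\mathcal C(L,\epsilon)$ that produces them. Accuracy $\delta$ requires the final feasible set to lie in an arc of length $2\delta$. The number of feasible points of $\Lambda$ is then at most
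$$N\delta/\pi+1<\min\{N/2,\ N\delta\}.\tag{2}$$
We also use the elementary fact that a subset of $\mathbb T$ of diameter $\ell<2\pi/3$ lies in an arc of length $\ell$.

### C. Application of Exact Recovery

Applying the shifted DFT argument of [1] twice gives a count that holds for every channel.

**Lemma 1.** *There is a fixed set of at most $4L$ beams that determines $(y_n)$ for every channel with at most $L$ paths.*

*Proof.* If $N<2L$, use all DFT beams. Otherwise use $2L$ points with $z^N=1$ and $2L$ points with $z^N=-1$. The response of the difference of two channels has the form $(p_0(z)+z^Np_1(z))/p_2(z)$, with polynomials $p_0,p_1$ of degree less than $2L$. If it vanishes at all the beams, then $p_0+p_1=0$ and $p_0-p_1=0$. Hence it vanishes identically. ∎

## III. BEAM PATTERN INTERPRETATION

Fix distinct beams $z_1,\dots,z_K$. Let $\mathbf v(\zeta)\in\mathbb C^K$ be the measurement vector of a unit path at $\zeta$. Combining the measurements with coefficients $\mathbf b\in\mathbb C^K$ gives the *pattern*
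$$F(\zeta)=F_{\mathbf b}(\zeta)=\mathbf v(\zeta)^H\mathbf b=\sum_{k=1}^Kb_k\sum_{n<N}(\bar z_k\zeta)^n.$$
A standard duality argument describes what weak paths can imitate.

**Lemma 2.** *Let $\mathbf x\in\mathbb C^K$ and $\eta,\sigma\ge0$. Suppose that $|\mathbf x^H\mathbf b|\le\eta\|F_{\mathbf b}\|+\sigma\|\mathbf b\|_1$ for all $\mathbf b$. Then some set of at most $2K+1$ paths, of mass at most $\eta$, has a measurement vector within $\sigma$ of $\mathbf x$ in each coordinate.*

*Proof.* The convex hull of $\{c\mathbf v(\xi):|c|=\eta,\ \xi\in\mathbb T\}$ is compact. Its sum with the closed polydisc of radius $\sigma$ has support function $\eta\|F_{\mathbf b}\|+\sigma\|\mathbf b\|_1$. By separation, this sum contains $\mathbf x$. Carathéodory's theorem in $\mathbb R^{2K}$ bounds the number of paths. ∎

We will show that, at most directions, every pattern is small and changes slowly relative to its maximum. This cannot be done by adding the sidelobes of individual beams, since $\mathbf b$ can be arbitrarily large while $\|F\|=1$.

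## IV. BEAM PATTERNS AND RATIONAL FUNCTIONS

Summing the geometric series, as in [1], gives
$$zF(z)=A(z)-z^NB(z),\qquad A(z)=\sum_k\frac{b_kz}{1-\bar z_kz},\qquad B(z)=\sum_k\frac{b_k\bar z_k^Nz}{1-\bar z_kz}.\tag{3}$$
We construct a multiplier that removes the poles of $A$ and $B$, has modulus one away from the beams, and has a phase that varies more slowly than that of $z^N$.

Put $M=\kappa N$, where the absolute constant $\kappa\in(0,1/4]$ is fixed in Lemma 5. All constants before that choice are independent of $\kappa$. In Sections IV-A and IV-B we assume $K\le M$.

### A. Covering the Beams

**Lemma 3.** *There are widths $h_k\in[1/N,1/4]$ such that*
$$H(z):=\sum_k\frac{h_k}{(d(z,z_k)+h_k)^2}\le4M\qquad(z\in\mathbb T),$$
*and such that, for each $t\ge1$, the set $\Omega_t=\bigcup_k\{z:d(z,z_k)<th_k\}$ has length at most $2tK/M$.*

*Proof.* On the cube $[1/(4M),K/(4M)]^K$, define
$$\Phi_k(\mathbf h)=\sum_j\frac{h_j}{(d(z_k,z_j)+h_j+h_k)^2}.$$
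If $h_k=1/(4M)$, the term $j=k$ gives $\Phi_k\ge M$. Every term is at most $1/(4h_k)$, so $\Phi_k\le M$ if $h_k=K/(4M)$. The Poincaré–Miranda theorem [10] says that continuous functions with such opposite signs on opposite faces of a cube have a common zero. Hence there is $\mathbf h$ with $\Phi_k(\mathbf h)=M$ for all $k$.

Given $z$, choose $k$ to minimize $d(z,z_k)+h_k$. For every $j$,
$$d(z_k,z_j)+h_j+h_k\le2(d(z,z_j)+h_j).$$
Thus $H(z)\le4\Phi_k=4M$.

If $d(z,z_k)<h_k$ for some $k$, the triangle inequality gives $H(z)\ge\Phi_k=M$. The integral of $H$ with respect to arc length is at most $2K$. So $\Omega_1$ has length at most $2K/M$. Dilating each component of $\Omega_1$ by $t$ about its midpoint covers $\Omega_t$. ∎

### B. Removing the Poles

Let $U(x)=\log(1/|x|)+(x^2-1)/2$ for $0<|x|\le1$, and $U(x)=0$ for $|x|>1$. Then $U\ge0$ and $\int U=4/3$. Define
$$u_k(z)=U\big(d(z,z_k)/h_k\big),\qquad u=\sum_ku_k,\qquad W(w)=\exp\Big(-\int\frac{z+w}{z-w}\,u(z)\,dm(z)\Big).$$
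The function $W$ is analytic in the unit disc, with $|W|\le1$ and boundary modulus $e^{-u}$. Moreover,
$$-\log|W(w)|=(1-|w|^2)P(w),\qquad P(w):=\int\frac{u(z)}{|z-w|^2}\,dm(z).\tag{4}$$

**Lemma 4.** *The functions $W$, $WA$ and $WB$ are continuous on the closed disc. On $\mathbb T$, the functions $\overline WA$ and $\overline WB$ have no Fourier coefficients of positive index. The function $\Theta=W/\overline W$ extends to a Lipschitz function on $\mathbb T$, with constant $\lesssim M$.*

*Proof.* The function $u_k(z)+\log|1-\bar z_kz|$ is Lipschitz on $\mathbb T$. The conjugate function of a Hölder continuous function is Hölder continuous, by Privalov's theorem [11, Ch. III]. Therefore $W(w)/\prod_k(1-\bar z_kw)$ is continuous and zero-free on the closed disc. This proves the first assertion and the continuity of $\Theta$.

On $\mathbb T$ we have $\overline A=\sum_k\bar b_k/(z-z_k)$. Thus $W\overline A$ has a bounded analytic extension to the disc, and so does $W\overline B$. This proves the second assertion.

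Finally, $\Theta=\exp(-2i\sum_k\tilde u_k)$, where $\tilde u_k$ is the conjugate function of $u_k$. Away from zero, the derivative of the Hilbert transform of $U$ is
$$V(x)=\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{s-1/s}{x-s}\,ds=\frac1\pi\left[\Big(x-\frac1x\Big)\log\Big|\frac{x+1}{x-1}\Big|-2\right].$$
This function has finite limits at $0$ and $\pm1$, and is $O(x^{-2})$ at infinity. Hence $|V(x)|\lesssim(1+|x|)^{-2}$. The conjugation kernel on the circle is the periodization of the Hilbert kernel. For $0<|\omega|\le\pi$, it follows that
$$\Big|\frac{d}{d\omega}\tilde u_k(z_ke^{i\omega})\Big|=\Big|\sum_{n\in\mathbb Z}\frac1{h_k}V\Big(\frac{\omega+2\pi n}{h_k}\Big)\Big|\lesssim\frac{h_k}{(|\omega|+h_k)^2}.$$
Sum over $k$ and apply Lemma 3. ∎

For $z,\zeta\in\mathbb T$ and $0\le\rho\le1$, the triangle inequality gives
$$|z-\rho\zeta|\ge\tfrac13\big(|z-\zeta|+1-\rho\big).\tag{5}$$

**Lemma 5.** *If $\kappa$ is a sufficiently small absolute constant, then $\|WA\|,\|WB\|\le11\|F\|$ for every pattern $F$.*

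*Proof.* Put $g=WA$. Since $g\overline\Theta=\overline WA$ has no positive Fourier coefficients, Cauchy's formula gives, for $\zeta\in\mathbb T$ and $\rho<1$,
$$g''(\rho\zeta)=2\int g(z)\big(1-\Theta(\zeta)\overline{\Theta(z)}\big)\frac{\bar z^2}{(1-\rho\zeta\bar z)^3}\,dm(z).$$
By Lemma 4 and (5),
$$|g''(\rho\zeta)|\lesssim M\|g\|\int\frac{dm(z)}{|z-\rho\zeta|^2}\le\frac{M\|g\|}{1-\rho}.$$
Take $a=2/N$ and integrate twice along the radius. For an absolute constant $C$,
$$|g(\zeta)-2g((1-a)\zeta)+g((1-2a)\zeta)|\le C\kappa\|g\|.$$

Equation (3) gives $\|WB\|\le\|g\|+\|F\|$. With the maximum principle, it also gives
$$|g(\rho\zeta)|\le\|F\|+\rho^N(\|g\|+\|F\|).$$
Since $2(1-a)^N+(1-2a)^N\le2e^{-2}+e^{-4}<1/3$, we obtain
$$\|g\|\le3\|F\|+\tfrac13(\|g\|+\|F\|)+C\kappa\|g\|.$$
Choose $\kappa$ with $C\kappa\le1/3$. Then $\|g\|\le10\|F\|$ and $\|WB\|\le11\|F\|$. ∎

**Lemma 6.** *For $g=WA$ or $g=WB$, and $|w|<1$, we have $|g'(w)|\le12\|g\|P(w)$.*

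*Proof.* We treat $g=WA$; the other case is identical. Multiply $W$ by a unimodular constant so that $W(w)>0$. The function $A\overline W(3-2\overline W)$ has no positive Fourier coefficients. Therefore
$$g'(w)=\int A(z)E(z)\frac{\bar z}{(1-w\bar z)^2}\,dm(z),$$
where
$$E=W-3\overline W+2\overline W^2=2\operatorname{Re}(W-1)+2(\overline W-1)^2.$$
Since $|W|\le1$, the first expression gives $|E|\le6|W|$, and the second gives $|E|\le6(1-\operatorname{Re}W)$. At least one of $|W|$ and $1-\operatorname{Re}W$ is at least $1/2$. Hence $|E|\le12|W|(1-\operatorname{Re}W)$. Poisson's formula and (4) now give
$$|g'(w)|\le12\|g\|\int\frac{1-\operatorname{Re}W(z)}{|z-w|^2}\,dm(z)=12\|g\|\frac{1-W(w)}{1-|w|^2}\le12\|g\|P(w).\qquad∎$$

### C. The Pattern Inequality

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. For any set of at most $K$ beams and any $t\ge2$, there are a set $G\subseteq\Lambda$ with $|\Lambda\setminus G|\le C_0tK$ and unimodular numbers $(\alpha_\zeta)_{\zeta\in G}$ such that every pattern satisfies*
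$$|F(\zeta)|\le C_0\frac Kt\|F\|,\tag{6}$$
$$|\alpha_\zeta F(\zeta)-\alpha_\xi F(\xi)|\le C_0\frac{N\,d(\zeta,\xi)}{t^2}\|F\|\tag{7}$$
*for all $\zeta,\xi\in G$.*

*Proof.* Add beams if necessary, so that there are exactly $K$. If $K>M$, take $G$ empty and $C_0\ge1/\kappa$. Otherwise use the construction above.

Let $\zeta\notin\Omega_t$. On the support of $u_k$ we have $d(z,\zeta)\ge d(z_k,\zeta)/2$. Consequently,
$$P(\zeta)\lesssim\sum_k\frac{h_k}{d(\zeta,z_k)^2},\qquad \int\frac{u(z)}{|z-\zeta|}\,dm(z)\lesssim\sum_k\frac{h_k}{d(\zeta,z_k)}\le\frac Kt.\tag{8}$$
The set $\Omega_t$ has at most $K$ components, so Lemma 3 shows that it contains $O(tK)$ points of $\Lambda$. Since $h_k\ge1/N$,
$$\sum_{\zeta\in\Lambda\setminus\Omega_t}P(\zeta)\lesssim\sum_kh_k\Big(\frac1{(th_k)^2}+\frac N{th_k}\Big)\lesssim\frac{NK}t.$$
Thus
$$G=\{\zeta\in\Lambda\setminus\Omega_t:\ P(\zeta)\le N/t^2\}$$
omits only $O(tK)$ points of $\Lambda$.

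For $\zeta\in G$, set $\alpha_\zeta=\zeta W(\zeta)$, which is unimodular. Let $f=W(A-B)$. Then $f(0)=0$, and $f(\zeta)=\alpha_\zeta F(\zeta)$ on $G$ because $\zeta^N=1$. Lemmas 5 and 6 give $|f'(w)|\lesssim\|F\|P(w)$. By (5) and (8),
$$\int_0^1P(\rho\zeta)\,d\rho\lesssim\int\frac{u(z)}{|z-\zeta|}\,dm(z)\lesssim\frac Kt.$$
This proves (6).

For (7), put $a=\min\{1,d(\zeta,\xi)\}$. Join both $\zeta$ and $\xi$ to $(1-a)\zeta$ by line segments, each of length at most $2a$. On the segment from $\xi$ we have $|w-\xi|\le2(1-|w|)$. Hence $|z-\xi|\le3|z-w|$ for all $z\in\mathbb T$, and so $P(w)\le9P(\xi)\le9N/t^2$. The same bound holds on the segment from $\zeta$. Integrating $f'$ along both segments proves (7). ∎

A first consequence concerns the usual compressed sensing decoder.

**Corollary 1.** *For any $K$ fixed DTFT beams, minimization of $\sum|c_j|$ over all channels consistent with the noiseless measurements recovers a single path at $\zeta\in\Lambda$ for at most $2C_0^2K^2$ values of $\zeta$.*

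*Proof.* Take $t=2C_0K$. By (6) and Lemma 2, a unit path at any $\zeta\in G$ has the same measurements as a channel of mass at most $1/2$. ∎

Thus atomic norm minimization needs $\Omega(\sqrt N)$ DTFT beams even for exactly one path.

## V. LOWER BOUNDS ON THE NUMBER OF BEAMS

### A. Exact Measurements

**Theorem 2.** *For $N\ge16$, $0<\epsilon\le1/2$ and $\pi/N\le\delta\le1$, we have $K^*\gtrsim\min\{L,\Gamma_R\}$.*

*Proof.* Consider a sweep of accuracy $\delta$ with $K$ beams. Clearly $K\ge1$. If $L\le2K+1$, then $K\ge L/3$ and we are done. So assume $L\ge2K+2$.

The sweep has at most $r=\min\{R,K\}$ nonempty rounds. Pad it with empty rounds to have exactly $r$. Since $K\ge r$, it suffices to prove
$$K^2\gtrsim\epsilon NQ_r.\tag{9}$$

First, answer every beam with zero. Apply Theorem 1 to the resulting beams, with $t=C_0K/\epsilon$. By (6) and Lemma 2, a unit path at any point of $G$ can be cancelled by $2K+1$ paths of mass at most $\epsilon$. Every point of $G$ is therefore feasible. By (2), $|G|<N/2$, so
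$$K^2>\epsilon N/(2C_0^2).$$
This proves (9) if $Q_r<64$.

Now let $Q_r\ge64$ and $q=\lfloor\log_2Q_r\rfloor-6$. Let $n_0$ be the largest power of two not exceeding $N$, and set
$$n_\nu=n_0\,2^{\,3\nu-(q+6)(2^\nu-1)},\qquad 1\le\nu\le r.$$
These are decreasing powers of two, with
$$n_{\nu-1}^2/n_\nu=n_02^q8^\nu,\qquad n_r\ge8n_0\delta\ge4N\delta>1.$$
Suppose, for a contradiction, that $K^2\le\epsilon2^qn_0/(8\pi C_0^3)$. Put $t_\nu=n_{\nu-1}/(2^{\nu+1}C_0K)$. Then
$$2\pi C_0n_\nu/t_\nu^2\le\epsilon2^{-\nu},\tag{10}$$
and in particular $t_\nu\ge2$.

We choose the answers so that, after round $\nu$, there are a block $J_\nu$ of $n_\nu$ consecutive points of $\Lambda$ and a set $S_\nu\subseteq J_\nu$ with two properties:

- $|S_\nu|\ge(\frac12+2^{-\nu-1})n_\nu$.
- For each $\zeta\in S_\nu$, all answers so far are produced by a path at $\zeta$ with unimodular gain, together with finitely many paths of mass at most $\epsilon(1-2^{-\nu})$.

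Start with any block $S_0=J_0$. When the beams of round $\nu$ are announced, apply Theorem 1 with $t=t_\nu$ to all beams of rounds $1,\dots,\nu$. At most $2^{-\nu-1}n_{\nu-1}$ points lie outside $G$. Thus $S_{\nu-1}\cap G$ has density at least $\frac12+2^{-\nu-1}$ in $J_{\nu-1}$. Split $J_{\nu-1}$ into blocks of size $n_\nu$, and let $J_\nu$ be a block with at least this density. Set $S_\nu=S_{\nu-1}\cap G\cap J_\nu$.

Pick $\xi\in S_\nu$, and answer the new beams using the channel already associated with $\xi$. For any $\zeta\in S_\nu$ we have $Nd(\zeta,\xi)\le2\pi n_\nu$. By (7), (10) and Lemma 2, the vector
$$\mathbf v(\xi)-\alpha_\xi\bar\alpha_\zeta\mathbf v(\zeta)$$
is produced by paths of mass at most $\epsilon2^{-\nu}$. We may therefore replace the dominant path at $\xi$ by one at $\zeta$, add these weak paths, and leave all answers unchanged. This proves the second property for round $\nu$.

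After round $r$, Lemma 2 reduces the number of weak paths in each channel to $2K+1$. Hence all points of $S_r$ are feasible. But $|S_r|\ge2N\delta$, contrary to (2). Since $2^qn_0\asymp NQ_r$, this proves (9). ∎

For fixed beams, the bound also applies to guarantees that hold with probability one, the kind used in [1].

**Corollary 2.** *Fix $K\le c\sqrt{\epsilon N/\delta}$ distinct beams, where $c>0$ is a small absolute constant, and let $L\ge3K+2$. If the gains and directions have a positive joint density on $\mathcal C(L,\epsilon)$, then every measurable estimator errs by more than $\delta$ with positive probability.*

*Proof.* Apply the preceding proof with $r=1$ and $\epsilon/2$. It gives a feasible set that lies in no arc of length $2\delta$. Hence two channels in $\mathcal C(2K+2,\epsilon/2)$ have equal measurements and dominant directions more than $2\delta$ apart.

Pad both channels to $L$ paths with zero gains, including paths at $z_1,\dots,z_K$. Since $K\le N$, the matrix $[\mathbf v(z_1)\cdots\mathbf v(z_K)]$ is an invertible Gram matrix. The measurement map is therefore a submersion at both channels. The images of Lebesgue measure on small neighborhoods of the two channels both dominate a positive multiple of Lebesgue measure near the common measurement vector. No estimate is accurate for both neighborhoods, so the estimator fails on a set of positive measure. ∎

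### B. Finite Precision

**Theorem 3.** *Suppose that each measurement may have an arbitrary error of modulus at most $\sigma|c_0|$, where $0<\sigma\le1$. Under the assumptions of Theorem 2, every sweep of accuracy $\delta$, with any number of rounds, uses*
$$K\gtrsim\min\Big\{L,\ \frac{\epsilon N}{\log N\,\log(N/\sigma)}\Big\}.$$

*Proof.* Assume again that $L\ge2K+2$, and answer every beam with zero. Put $h=N^{-1}\log(N/\sigma)$ and $\rho=1-h$. Suppose that $Kh\log N\le c\epsilon$ for a small absolute constant $c$. Then $h\le1/2$ and $K\le N/8$.

Discard the at most $2K$ points of $\Lambda$ whose distance from a beam is less than $2\pi/N$. Over the remaining points, the sum of
$$X(\zeta)=\sum_k\frac h{|\zeta-z_k|}$$
is $O(KhN\log N)$. Hence at least $N/2$ points satisfy $X(\zeta)\lesssim c\epsilon$. Fix such a point; we may assume $X(\zeta)\le1$.

Let $g(w)=A(\rho w)$. By (3),
$$\|g\|\le\|F\|+\rho^N\|\mathbf b\|_1/h\le\|F\|+\sigma\|\mathbf b\|_1=:\mu.$$
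Put $\Psi_k(w)=(w-\rho z_k)/(1-\rho\bar z_kw)$ and $\Psi=\prod_k\Psi_k$. The function $g/\Psi$ is analytic outside the disc, including at infinity. As in [9], Cauchy's formula therefore gives
$$g'(w)=\int g(z)\bar z\Big(\frac{1-\Psi(w)\overline{\Psi(z)}}{1-w\bar z}\Big)^2dm(z)$$
for $|w|<1$. The expression in parentheses telescopes to $\sum_ke_k(w)\overline{e_k(z)}$, where the functions
$$e_k(w)=\frac{\sqrt{1-\rho^2}}{1-\rho\bar z_kw}\prod_{j<k}\Psi_j(w)$$
are orthonormal on $\mathbb T$. Both sides are thus rational in $w$, and
$$|g'(w)|\le\mu\sum_k|e_k(w)|^2$$
holds everywhere except at the poles.

Take $w=x\zeta/\rho$ with $0\le x\le1$. By (5),
$$|\Psi_j(w)|^2=1+\frac{(|w|^2-1)(1-\rho^2)}{|z_j-x\zeta|^2}\le1+\frac{Ch^2}{|z_j-\zeta|^2}.$$
The products of these factors are at most $e^{CX(\zeta)^2}\lesssim1$. Using $g(0)=0$ and (5) again,
$$|A(\zeta)|=|g(\zeta/\rho)|\lesssim\mu\sum_k\int_0^1\frac{h\,dx}{|z_k-x\zeta|^2}\lesssim\mu X(\zeta).$$

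Replacing $b_k$ by $\bar b_kz_k^{N-1}$ preserves $\|F\|$ and $\|\mathbf b\|_1$, and turns $|A|$ into $|B|$ on $\mathbb T$. So the same bound holds for $B$. For small $c$, we conclude that $|F(\zeta)|\le\epsilon\mu$ for all $\mathbf b$. By Lemma 2, the zero answers are consistent with dominant direction $\zeta$ and the permitted errors. There are at least $N/2$ such points, contrary to (2). ∎

## VI. SWEEPING ALGORITHM

### A. One Round

We use clusters of nearly coincident beams. A cluster approximates polynomial weights across the array, and a polynomial of degree $m$ can concentrate on about $N/m^2$ antennas at one end. Two candidate directions are then separated by an annihilating filter, as in Prony's method.

We need two classical inequalities for a polynomial $p$ of degree $n$ on $[0,T]$. Markov's inequality is $\max|p'|\le(2n^2/T)\max|p|$. Its $L^1$ form [12] is $\int|p'|\lesssim(n^2/T)\int|p|$.

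**Lemma 7.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Let $J$ be an arc of length $\ell\le2\pi$, and let $1/N\le\ell'\le\min\{1,\ell\}$. There is a set of*
$$O\big(1+\ell\sqrt{\epsilon N/\ell'}\big)$$
*beams such that, for every $L$, any two channels in $\mathcal C(L,\epsilon)$ with equal measurements and dominant directions $\zeta,\xi\in J$ satisfy $d(\zeta,\xi)\le\ell'$.*

*Proof.* Let $C_1\ge1$ be an absolute constant chosen below, and put $\epsilon_0=1/(64C_1)$. Define
$$T=N+1,\qquad m=\big\lceil\sqrt{C_1\epsilon T\ell'}\big\rceil,\qquad \tau=T/m^2,\qquad D=\min\Big\{1,\sqrt{\ell'/(C_1\epsilon\tau)}\Big\}.$$
We have $\min\{T,16/\ell'\}\le\tau\le1/(C_1\epsilon\ell')$. Hence
$$\tau\ge16,\qquad D\ge\ell'\ge1/\tau,\qquad C_1\epsilon\tau D^2\le\ell'.\tag{11}$$

Place $\lceil\ell/D\rceil+1$ centers at spacing $D$ along $J$. At each center $a$, use the beams $ae^{ij\gamma}$ for $0\le j\le2m$, with a small $\gamma>0$. The number of beams is $O(m+m\ell/D)$. This has the stated order, because $m\lesssim1+\sqrt{\epsilon N\ell'}$, and $m/D=\sqrt{C_1\epsilon T/\ell'}$ whenever $D<1$.

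Take two channels as in the statement. Label them so that their dominant gains $c$ at $\zeta$ and $c'$ at $\xi$ satisfy $|c|\ge|c'|$. For a weight sequence $f$ on $0\le n<N$, write $\hat f(\zeta)=\sum_nf(n)\bar\zeta^n$. If $f$ is a linear combination of the beam sequences $(z_k^n)$, equality of the measurements gives
$$|\hat f(\zeta)|\le|\hat f(\xi)|+2\epsilon\|f\|_1.\tag{12}$$
For any polynomial $p$ of degree at most $2m$, the span of the cluster at $a$ contains $a^np\big((e^{i\gamma n}-1)/(i\gamma)\big)$. This tends to $a^np(n)$ as $\gamma\to0$. Thus (12) holds for sums of such limits, with an additive error $o(1)$. For fixed $N$, the error is uniform over the channels and over bounded sets of polynomials.

Define a polynomial $\varphi$ of degree $m-1$, and a polynomial $p$ of degree $2m$, by
$$\varphi(T\sin^2\omega)=\frac{\sin^2m\omega}{m^2\sin^2\omega},\qquad p(x)=\Big(1-\frac xN\Big)\Big(1-\frac xT\Big)\varphi(x)^2.$$
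On $[0,T]$ we have $0\le\varphi(x)\le\min\{1,\tau/x\}$. Hence $p(0)=1$, $|p|\le1$ and $\int_0^T|p|\le2\tau$. Markov's inequality gives $|p(1)-1|\le8/\tau\le1/2$. Its $L^1$ form gives $\int_0^T|p^{(j)}|\lesssim\tau^{1-j}$ for $j=1,2$. With $\Delta$ denoting the forward difference, it follows that
$$\sum_{n<N}|\Delta^jp(n)|\lesssim\tau^{1-j}\le\tau D^j,\qquad j=0,1,2.\tag{13}$$

Let $a_1,a_2$ be consecutive centers with $\zeta$ between them. Set
$$\beta_j=1-\bar\zeta a_jp(1),\qquad \psi(n)=p(n)(\beta_2a_1^n-\beta_1a_2^n).$$
Then $|\beta_j|\lesssim D$, and direct substitution gives
$$\psi(0)=\bar\zeta\psi(1),\qquad \psi(1)=p(1)(a_1-a_2),\qquad \psi(N)=\psi(N+1)=0.$$
Define $(\partial_\zeta\psi)(n)=\psi(n)-\bar\zeta\psi(n+1)$, and take $f=\partial_\zeta\partial_\xi\psi$. The two operators commute, and telescoping yields
$$\hat f(\xi)=0,\qquad \hat f(\zeta)=(\bar\zeta-\bar\xi)\psi(1).$$
With $d_0=d(\zeta,\xi)$, we therefore have $|\hat f(\zeta)|\gtrsim d_0D$.

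To bound $\|f\|_1$, use
$$\partial_\zeta(a^np(n))=a^n\big[(1-\bar\zeta a)p(n)-\bar\zeta a\,\Delta p(n)\big].$$
Since $|1-\bar\zeta a_j|\le D$ and $|1-\bar\xi a_j|\le D+d_0$, (13) gives $\|f\|_1\lesssim\tau D^2(D+d_0)$. Inserting these estimates in (12),
$$d_0\le C_2\epsilon\tau D(D+d_0)+o(1),$$
where $C_2\ge1$ is absolute and independent of $C_1$.

Choose $C_1=4C_2$. By (11), $d_0\le\ell'/4+d_0/4+o(1)$. The polynomials occurring in $f$ remain in a bounded set as $\zeta$ and $\xi$ vary. A single sufficiently small $\gamma$ therefore gives $d_0\le\ell'$ for all pairs of channels. ∎

### B. Several Rounds

---

**Clustered Sweep**

**Inputs:** $N$, $\epsilon$, $\delta$ and a number of rounds $r$.

**Constraints:** $N\ge16$, $0<\epsilon\le\epsilon_0$, $\pi/N\le\delta\le1$.

**Output:** An estimate $\hat\zeta$ of the dominant direction.

**Procedure:**

1. Set $J_0=\mathbb T$, $\ell_0=2\pi$ and $\nu=1$.
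2. Set $\ell_\nu=\max\{\delta,\ 2^{-\nu}Q_r^{\,1-2^\nu}\}$. Measure the beams of Lemma 7 for $J_{\nu-1}$, with $\ell'=\ell_\nu$.
3. Choose an arc $J_\nu$ of length $\ell_\nu$ that contains all feasible directions.
4. If $\ell_\nu=\delta$, output the midpoint of $J_\nu$. Otherwise increase $\nu$ and return to step 2.

---

**Theorem 4.** *Let $N\ge16$, $0<\epsilon\le\epsilon_0$ and $\pi/N\le\delta\le1$. For every $L\ge1$ and $1\le R\le\infty$, deterministic sweeps with exact measurements satisfy*
$$K^*\asymp\min\{L,\Gamma_R\}.$$

*Proof.* The lower bound is Theorem 2.

In the Clustered Sweep, step 3 is possible because the feasible set has diameter at most $\ell_\nu\le1$, by Lemma 7. The sweep stops by round $r$, since $Q_r^{1-2^r}=\delta$. Every round that is executed satisfies $\ell_{\nu-1}^2/\ell_\nu\lesssim2^{-\nu}Q_r$. The total number of beams is therefore
$$\lesssim\sum_{\nu=1}^r\Big(1+2^{-\nu/2}\sqrt{\epsilon NQ_r}\Big)\lesssim r+\sqrt{\epsilon NQ_r}.$$
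Minimizing over $r\le R$ gives $K^*\lesssim\Gamma_R$.

Alternatively, Lemma 1 determines $(y_n)$ from at most $4L$ beams in one round. The receiver can then simulate the Clustered Sweep without further measurements. Hence $K^*\le4L$. ∎

The construction establishes the beam count. We make no claim about the computational cost of step 3.

The questions of Section II-B now have the following worst-case answers.

1. Weak paths cannot be ignored. Order $L$ beams are necessary whenever $L\le\Gamma_R$.
2. At accuracy $\pi/N$, successive rounds lower the exponent of $N$ through $1,\ 2/3,\ 4/7,\dots$, with limit $1/2$.
3. The polynomial savings need very high precision. If $\epsilon$ and $a>0$ are fixed and $\sigma=N^{-a}$, every sweep needs $\Omega(\min\{L,N/\log^2N\})$ beams, with a constant depending on $\epsilon$ and $a$.

These costs come from the linear phase of the beams. Two beams with entries $\pm1$ can isolate any one antenna. For small $\epsilon$, ordinary phase unwrapping of the ratios $y_{2^j}/y_0$ then gives accuracy $\pi/N$ from $O(\log N)$ fixed measurements, for every $L$.

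## VII. CONCLUSIONS AND FUTURE WORK

We determined, up to constants, how many noiseless DTFT beams a deterministic sweep needs to locate a sufficiently dominant path in every channel. For fixed beams and accuracy $\pi/N$, the linear dependence on the total number of paths in [1] cannot be improved while $L\le\sqrt\epsilon N$, even though only one path is wanted. Beyond that point, order $1+\sqrt\epsilon N$ beams are necessary and sufficient. Equation (1) gives the corresponding result for every number of rounds.

We have not optimized the constants or matched the logarithms in Theorem 3. Randomized sweeps with a prescribed failure probability, and matching bounds for several dominant paths, are left open.
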